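# SHARP BOUNDS FOR THE JSOR METHOD ON CONSISTENTLY ORDERED POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The JSOR method performs an SOR sweep inside each of $p$ groups of unknowns and couples the groups as Jacobi does. We consider all consistently ordered symmetric positive definite matrices with Jacobi spectral radius at most $r<1$, and all partitions, contiguous or not, into $p\ge2$ groups. For this class we determine the exact set of JSOR eigenvalues and, for $0<\omega\le2$, the exact range of the spectral radius. JSOR converges on the whole class if and only if $0<\omega<2/(1+r\sqrt{3-4/p})$. For each $p\ge3$ there is a matrix of order $2p$ on which it is slower than Jacobi for every $\omega>0$. In the other direction, Kahan's condition $\omega<2$ fails for JSOR, and its sharp replacement is $\omega<2/\sqrt{1-r^2}$. For $0<\omega<2$, the best worst-case rate of polynomially accelerated JSOR is $(1-r)^{\gamma+o(1)}$ as $r\to1$, with an explicit exponent $\gamma>1/2$.

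**Key words.** JSOR, hybrid Gauss-Seidel, consistent ordering, optimal relaxation parameter, semi-iterative methods.

**AMS(MOS) subject classifications.** 65F10, 65Y05, 15A60.

## 1. Introduction.

For a consistently ordered symmetric positive definite matrix, Young's theory [10, 13] describes SOR through the relation
$$(\lambda+\omega-1)^2=\omega^2\mu^2\lambda \tag{1.1}$$
between the SOR eigenvalues $\lambda$ and the Jacobi eigenvalues $\mu$. If the Jacobi spectral radius is $r$, the optimal $\omega$ raises the convergence rate from order $1-r$ to order $\sqrt{1-r}$. On a parallel computer, the sweep is often carried out separately on each of $p$ processors, using old values for the unknowns held elsewhere. Scott and Xie [9] call this the JSOR method, and the JGS method when $\omega=1$. Its extreme cases are SOR (one processor) and damped Jacobi (one unknown per processor).

Scott and Xie place the speed of JGS between those of Jacobi and Gauss-Seidel for M-matrices. They give a sufficient convergence condition for positive definite matrices, and they adapt Young's argument to estimate the optimal parameter. The same iteration is a common multigrid smoother, known as processor-block or hybrid Gauss-Seidel. In that literature it is known that the method can diverge, and relaxation parameters or diagonal modifications are chosen by energy estimates [1, 2, 12]. To our knowledge, no exact counterpart of (1.1) for general partitions has been given.

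In this paper we find such a counterpart and use it to determine how far a theory of JSOR based on $r$, $p$ and $\omega$ can be taken. The following results concern consistently ordered positive definite matrices with Jacobi spectral radius at most $r$, arbitrary partitions into $p\ge2$ groups, and $\omega>0$.

First, the possible JSOR eigenvalues are exactly the solutions of
$$(\lambda+\omega-1)^2=\omega^2\mu\left[\mu+(\lambda-1)\frac{\mu+(p-1)\nu}{p}\right],\qquad 0\le\mu\le r,\quad \nu\in\mathbb C,\ |\nu|\le r. \tag{1.2}$$
For $\omega\le2$ this gives the worst-case spectral radius in closed form. With two groups it equals that of damped Jacobi. With three or more it is strictly larger, and the parameter that minimizes it is an under-relaxation.

Second, we find the smallest possible spectral radius. On any given matrix, SOR and damped Jacobi both diverge for $\omega\ge2$. JSOR need not: for every $\omega>1$ there is a consistently ordered positive definite matrix of order four on which two-processor JSOR terminates in two steps.

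Third, Chebyshev acceleration gives both Jacobi and Gauss-Seidel a rate of order $(1-r)^{1/2}$ [10], but no polynomial acceleration does this for JSOR on the whole class when $\omega<2$. For JGS the sharp exponent rises from about $0.56$ at $p=2$ to $3/5$ as $p\to\infty$.

Our worst-case examples for fixed $p$ use a Red/Black ordering, so their groups are not intervals of consecutive indices. If $p$ is unrestricted, we show that partitions into intervals give the same supremum of the spectral radius for $\omega\le2$.

Section 2 fixes the notation, and Section 3 proves (1.2). Sections 4 and 5 treat the largest and the smallest spectral radius. Section 6 deals with contiguous partitions and Section 7 with polynomial acceleration. Section 8 gives our conclusions.

## 2. The JSOR method and the class of problems.

Let $A=(a_{ij})$ be a real symmetric positive definite matrix of order $n$ with diagonal $D$. Write $D^{-1}A=I-L-U$, with $L$ strictly lower and $U$ strictly upper triangular. The Jacobi iteration matrix is $M_J=L+U$. The matrix $A$ is *consistently ordered* if there are integers $\ell(1),\dots,\ell(n)$, called levels, such that $\ell(j)=\ell(i)+1$ whenever $i<j$ and $a_{ij}\ne0$.

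Partition $\{1,\dots,n\}$ into nonempty groups $R_1,\dots,R_p$, each swept in increasing order. The groups may be arbitrary sets, as happens when a numbered mesh is divided into subdomains. If they are intervals, as in [9, (2.2)], we call the partition *contiguous*. Let $B$ be obtained from $L$ by keeping only the entries whose two indices lie in the same group. The JSOR iteration matrix is
$$M_p(\omega)=(I-\omega B)^{-1}\big[(1-\omega)I+\omega(U+L-B)\big]=I-\omega(I-\omega B)^{-1}D^{-1}A. \tag{2.1}$$

DEFINITION 2.1. *For $p\ge2$ and $0<r<1$, the class $\mathcal C_p(r)$ consists of all consistently ordered symmetric positive definite matrices with $\rho(M_J)\le r$, each taken together with any partition into $p$ groups.*

We assume $p\ge2$, $0<r<1$ and $\omega>0$ throughout. (For $\omega\le0$, JSOR fails to converge even when $A=I$.) Replacing $A$ by $D^{-1/2}AD^{-1/2}$ changes $M_p(\omega)$ by a similarity. We therefore take $D=I$, so that $U=L^T$ and $\rho(M_J)=\|M_J\|$. All norms are Euclidean.

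For $s\neq0$ put $G_s=\operatorname{diag}(s^{\ell(i)})$. If $X$ is any matrix that vanishes wherever $L$ does, then
$$G_s^{-1}UG_s=sU,\qquad G_s^{-1}XG_s=s^{-1}X. \tag{2.2}$$
Taking $s=-1$ shows that the spectrum of $M_J$ is symmetric about zero. Hence positive definiteness of $A$ is equivalent to $\rho(M_J)<1$.

We shall use the variables
$$t=1-\lambda,\qquad x=\frac{\lambda+\omega-1}{\omega}=1-\frac t\omega .$$
By (2.1),
$$(I-\omega B)(\lambda I-M_p(\omega))=\omega\,(xI-U-L+tB). \tag{2.3}$$
Thus $\lambda$ is an eigenvalue of $M_p(\omega)$ exactly when $x$ is an eigenvalue of $U+L-tB$.

Most of our examples have the Red/Black form
$$A=\begin{bmatrix}I&-F\\-F^T&I\end{bmatrix}, \tag{2.4}$$
which is consistently ordered with $\rho(M_J)=\|F\|$. Let $F_0$ keep the entries of $F$ that join a red and a black unknown of the same group. By (2.3), $\lambda$ is an eigenvalue if and only if
$$xu=Fv,\qquad xv=(F-tF_0)^Tu \tag{2.5}$$
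has a nonzero solution $(u,v)$.

The direct sum of two members of $\mathcal C_p(r)$, with corresponding groups merged, is again a member. Its JSOR spectrum is the union of the two spectra.

## 3. The eigenvalue analysis.

Let $E=M_J-B-B^T$ be the coupling between the groups. The analysis in [9, Section 4] starts from a determinant identity [9, Theorem 4.1], which implies that $\det(\alpha B+\alpha^{-1}B^T+E)$ is independent of $\alpha$. This is true for the strip partitions in that paper's experiments, but not for all partitions. For the five-point matrix on a $2\times2$ grid in natural order, with groups $\{1,2\},\{3\},\{4\}$, the determinant equals $(\alpha-1)(\alpha^{-1}-1)/256$.

We argue instead with the numerical radius $w(X)=\max_{\|\xi\|=1}|\xi^*X\xi|$. The first lemma uses the standard expression of a block diagonal part as an average over roots of unity; see [3].

LEMMA 3.1. *For a member of $\mathcal C_p(r)$ we have $w(U)=w(L)\le r/2$ and*
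$$B=\tfrac1pL+\big(1-\tfrac1p\big)V,$$
*where $w(V)\le r/2$ and $V$ vanishes wherever $L$ does.*

*Proof.* For $|s|=1$ the matrix $G_s$ is unitary, so $\|sU+\bar sL\|\le r$ by (2.2). Hence $2\operatorname{Re}(s\,\xi^*U\xi)\le r$ for all such $s$ and all unit vectors $\xi$. This proves the first assertion.

Let $Z$ be diagonal, with entry $e^{2\pi ik/p}$ at the indices in $R_k$. Then $B=p^{-1}\sum_{j=0}^{p-1}Z^{-j}LZ^j$. Take $V=(p-1)^{-1}\sum_{j=1}^{p-1}Z^{-j}LZ^j$. Since $w$ is convex and invariant under unitary similarity, $w(V)\le r/2$. ∎

Set
$$a=1-\frac tp,\qquad b=-\Big(1-\frac1p\Big)t,$$
so that $L-tB=aL+bV$.

LEMMA 3.2. *Let $\lambda$ be an eigenvalue of $M_p(\omega)$ for a member of $\mathcal C_p(r)$. Then there is $\mu\in[0,r]$ such that*
$$|x^2-a\mu^2|\le|b|\,\mu r. \tag{3.1}$$
*If $|x|^2>r^2|a|$, one can take $\mu=r$.*

*Proof.* If $x=0$, take $\mu=0$. Otherwise put
$$s=\max\{|x|/r,\ |a|^{1/2}\},\qquad \mu=|x|/s\in(0,r].$$
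This gives $\mu=r$ when $|x|^2>r^2|a|$.

By (2.2) and (2.3), $x$ is an eigenvalue of $sU+s^{-1}(aL+bV)$. Let $\xi$ be a unit eigenvector. By Lemma 3.1 we can write $\xi^*U\xi=r\zeta/2$ and $\xi^*V\xi=r\zeta'/2$ with $|\zeta|,|\zeta'|\le1$. Then
$$2x=rs\zeta+\frac rs\,(a\bar\zeta+b\zeta').$$
Put $\eta=rs\zeta/x$, so that $|\eta|\le r/\mu$ and $r\bar\zeta x/s=\mu^2\bar\eta$. Multiplying by $x$, we obtain
$$|2x^2-x^2\eta-a\mu^2\bar\eta|\le|b|\,\mu r. \tag{3.2}$$

With $\Delta=x^2-a\mu^2$ and $\delta=1-\eta$, the expression inside the modulus is $\Delta+x^2\delta+a\mu^2\bar\delta$. Direct expansion gives
$$\operatorname{Re}\Big[\bar\Delta\,(\Delta+x^2\delta+a\mu^2\bar\delta)\Big]=|\Delta|^2+\big(|x|^4-|a|^2\mu^4\big)\operatorname{Re}\delta. \tag{3.3}$$
We have $|x|^2=s^2\mu^2\ge|a|\mu^2$. If $\mu<r$, then $s^2=|a|$, and the last term of (3.3) vanishes. If $\mu=r$, then $|\eta|\le1$, so $\operatorname{Re}\delta\ge0$ and that term is nonnegative. In both cases (3.2) gives $|\Delta|^2\le|\Delta|\,|b|\mu r$, which proves (3.1). ∎

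THEOREM 3.1 (THE EIGENVALUE RELATION FOR JSOR). *A complex number $\lambda$ is an eigenvalue of $M_p(\omega)$ for some member of $\mathcal C_p(r)$ if and only if (1.2) holds for some $\mu\in[0,r]$ and some complex $\nu$ with $|\nu|\le r$. Every such $\lambda$ occurs for a matrix of order $4p$.*

*Proof.* Relation (1.2) reads $x^2=a\mu^2+b\mu\nu$. For given $\mu$, it has a solution $\nu$ with $|\nu|\le r$ exactly when (3.1) holds. So necessity follows from Lemma 3.2.

Conversely, let $\mu$ and $\nu$ be given. Let $\mathbf 1\in\mathbb R^p$ be the vector of ones and put $P=\mathbf 1\mathbf 1^T/p$. In (2.4) take
$$F=P\otimes\mu I_2+(I-P)\otimes Y,\qquad Y=\begin{bmatrix}\operatorname{Re}\nu&\operatorname{Im}\nu\\-\operatorname{Im}\nu&\operatorname{Re}\nu\end{bmatrix}.$$
Then $\|F\|=\max\{\mu,|\nu|\}\le r$. Let $R_k$ consist of the $k$-th pair of red unknowns and the $k$-th pair of black unknowns, so that
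$$F_0=I_p\otimes\frac{\mu I_2+(p-1)Y}{p}.$$
Choose $\xi\neq0$ with $Y^T\xi=\nu\xi$. The vector $\mathbf 1\otimes\xi$ is an eigenvector of $F$ with eigenvalue $\mu$, and of $(F-tF_0)^T$ with eigenvalue $a\mu+b\nu$. If $u$ and $v$ are multiples of this vector, (2.5) becomes a $2\times2$ system with determinant $x^2-\mu(a\mu+b\nu)=0$. ∎

The choice $\nu=\mu$ in (1.2) gives Young's relation (1.1). The choice $\nu=-\mu/(p-1)$ gives the damped Jacobi relation $\lambda=1-\omega\pm\omega\mu$.

## 4. On the worst-case optimal relaxation parameter.

Put $\kappa=1-2/p$, and let $t_-<t_+$ be the roots of
$$(\omega-t)^2=\omega^2r^2(1+\kappa t). \tag{4.1}$$
Explicitly,
$$t_\pm=\omega\Big(1+\tfrac12\kappa\omega r^2\pm r\sqrt{1+\kappa\omega+\tfrac14\kappa^2\omega^2r^2}\Big). \tag{4.2}$$
Their sum is $2\omega+\kappa\omega^2r^2$ and their product is $\omega^2(1-r^2)$. Consequently
$$0<t_-\le\omega(1-r),\qquad t_+\ge\omega(1+r). \tag{4.3}$$
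Define
$$\overline\rho_p(\omega)=\max\{1-t_-,\ t_+-1\}.$$
Let $A_*$ be the matrix (2.4) of order $2p$ with $F=r(2P-I)$, where $R_k$ consists of the $k$-th red and the $k$-th black unknown. Since $2P-I$ is orthogonal, $A_*$ has $\rho(M_J)=r$.

THEOREM 4.1 (THE LARGEST SPECTRAL RADIUS).

*(a) For $0<\omega\le2$ and any member of $\mathcal C_p(r)$, all eigenvalues of $M_p(\omega)$ lie in the closed disc with diameter $[1-t_+,\,1-t_-]$.*

*(b) For $A_*$ and every $\omega>0$, both $1-t_+$ and $1-t_-$ are eigenvalues.*

*Hence, for $0<\omega\le2$, the maximum of $\rho(M_p(\omega))$ over $\mathcal C_p(r)$ is $\overline\rho_p(\omega)$.*

*Proof.* (a) We show that $t$ lies in the disc with diameter $[t_-,t_+]$.

Suppose first that $|x|^2\le r^2|a|$. Since $a=(1-\omega/p)+(\omega/p)x$ and $\omega\le2\le p$, we have $|a|\le\max\{1,|x|\}$. This excludes $|x|\ge1$, and it then gives $|x|\le r$. So $|t-\omega|\le\omega r$, and (4.3) applies.

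Otherwise (3.1) holds with $\mu=r$, and hence so does (1.2) for some $|\nu|\le r$. Here $t\ne0$, because $r<1$. Put $c=\omega\sqrt{1-r^2}$. Dividing (1.2) by $t$ gives
$$g:=t+\frac{c^2}t=2\omega-\omega^2r\,\frac{r+(p-1)\nu}p .$$
Thus $g$ lies in the disc with diameter $[g_-,g_+]$, where
$$g_-=2\omega-\omega^2r^2\ge2\omega(1-r^2),\qquad g_+=2\omega+\kappa\omega^2r^2\ge2\omega>2c .$$
These inequalities give $g_-\ge4c^2/g_+$. So $g$ lies in the disc with diameter $[4c^2/g_+,\,g_+]$, which is the Apollonian disc
$$\left|\frac{g-2c}{g+2c}\right|\le\frac{g_+-2c}{g_++2c}.$$
Now $g\pm2c=(t\pm c)^2/t$, and likewise $g_+\pm2c=(t_+\pm c)^2/t_+$. Therefore
$$\left|\frac{t-c}{t+c}\right|\le\frac{t_+-c}{t_++c}.$$
This is the disc with diameter $[c^2/t_+,\,t_+]=[t_-,t_+]$.

(b) For $A_*$ we have $F_0=-\kappa rI$ and $F\mathbf 1=F^T\mathbf 1=r\mathbf 1$. On multiples of $\mathbf 1$, system (2.5) is singular when $x^2=r^2(1+\kappa t)$. This is (4.1). ∎

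COROLLARY 4.1 (THE EXACT CONVERGENCE RANGE). *JSOR converges on every member of $\mathcal C_p(r)$ if and only if*
$$0<\omega<\frac2{1+r\sqrt{3-4/p}} . \tag{4.4}$$
*In particular, JGS converges on every member if and only if $(3-4/p)r^2<1$.*

*Proof.* By Theorem 4.1 and (4.3), the condition is $t_+<2$. By (4.2), $t_+$ increases strictly from $0$ to $\infty$ with $\omega$. When $t_+=2$ we have $\omega<2$, and (4.1) gives $2-\omega=\omega r\sqrt{1+2\kappa}$. ∎

For comparison, [9, Theorem 3.3] guarantees convergence when $\omega<2/(1-\lambda_{\min}(E))$. On $A_*$ we have $\lambda_{\min}(E)=-\|F-F_0\|=-(2-2/p)r$. Since $(2-2/p)^2=3-4/p+\kappa^2$, the exact range (4.4) is strictly larger for $p\ge3$ than the range which that criterion guarantees on the whole class.

COROLLARY 4.2 (THE OPTIMAL RELAXATION PARAMETER). *Let*
$$\omega_*=\frac2{1+\sqrt{1+2\kappa r^2}},\qquad \rho_*=\sqrt{1-\omega_*^2(1-r^2)}. \tag{4.5}$$
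*Every member of $\mathcal C_p(r)$ satisfies $\rho(M_p(\omega_*))\le\rho_*$. The matrix $A_*$ satisfies $\rho(M_p(\omega))\ge\rho_*$ for all $\omega>0$, with equality only at $\omega_*$.*

*Proof.* Since $t_-<\omega$, equation (4.1) gives
$$\omega=\frac{t_-}{1-r\sqrt{1+\kappa t_-}},$$
with a positive denominator. The right side increases strictly with $t_-$, so $t_-$ increases strictly with $\omega$. Thus $1-t_-$ decreases and $t_+-1$ increases.

The unique minimum of $\overline\rho_p$ is therefore at $t_-+t_+=2$, that is, at $2\omega+\kappa\omega^2r^2=2$. The positive solution is $\omega_*\le1$, and there $\overline\rho_p^{\,2}=1-t_-t_+=\rho_*^2$. Now apply Theorem 4.1. ∎

For $p=2$ we get $\overline\rho_2(\omega)=|1-\omega|+\omega r$, the damped Jacobi value. So for $\omega\le2$, two-processor JSOR is never slower than damped Jacobi with the same $\omega$ on a consistently ordered positive definite matrix.

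For $p\ge3$ we have $\omega_*<1$ and $\rho_*>r$. Hence JSOR is slower than plain Jacobi on $A_*$ for every $\omega>0$. As $r\to1$ and $p\to\infty$, the ratio $(1-\rho_*)/(1-r)$ tends to $4-2\sqrt3\approx0.54$.

As an example, take $p=3$ and $r=0.9$, so that
$$F=0.3\begin{bmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{bmatrix}.$$
Jacobi and Gauss-Seidel have spectral radii $0.9$ and $0.81$. For JGS, (4.1) is $t^2-2.27t+0.19=0$, and the spectral radius is about $1.18$.

## 5. On the smallest spectral radius.

Kahan's determinant argument [8] gives $\rho\ge|\omega-1|$ for SOR. For damped Jacobi the same bound follows from the trace. The sharp bound for JSOR is
$$\underline\rho(\omega)=\max\big\{0,\ 1-\omega,\ \omega\sqrt{1-r^2}-1\big\}.$$

THEOREM 5.1 (THE REPLACEMENT FOR KAHAN'S BOUND). *For every $\omega>0$, the minimum of $\rho(M_p(\omega))$ over $\mathcal C_p(r)$ is $\underline\rho(\omega)$, and it is attained with a contiguous partition. In particular, JSOR with $\omega>0$ converges on some member of $\mathcal C_p(r)$ if and only if $\omega<2/\sqrt{1-r^2}$.*

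*Proof.* By (2.1), the eigenvalues $\lambda_j$ of $M_p(\omega)$ satisfy $\prod_j(1-\lambda_j)=\omega^n\det A$. The nonzero Jacobi eigenvalues occur in opposite pairs, so $(1-r^2)^{n/2}\le\det A\le1$. Hence some $|1-\lambda_j|$ is at least $\omega\sqrt{1-r^2}$, and some $|1-\lambda_j|$ is at most $\omega$. This proves the lower bound.

For $\omega\le1$ the bound is attained by $A=I$. Let $\omega>1$ and write $\varrho=\underline\rho(\omega)$, so that $0\le\varrho<\omega-1$. Define $\alpha,\beta>0$ by
$$\omega^2\alpha^2=2(\omega-1-\varrho),\qquad \omega^2\beta^2=(\omega-1)^2-\varrho^2,$$
and take
$$A=I-M_J,\qquad M_J=\begin{bmatrix}0&\alpha&\beta&0\\ \alpha&0&0&-\beta\\ \beta&0&0&\alpha\\ 0&-\beta&\alpha&0\end{bmatrix},\qquad R_1=\{1,2\},\quad R_2=\{3,4\}. \tag{5.1}$$
This matrix is consistently ordered, with levels $0,1,1,2$. Also $M_J^2=(\alpha^2+\beta^2)I$, and
$$\alpha^2+\beta^2=1-\frac{(1+\varrho)^2}{\omega^2}\le r^2.$$
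So (5.1) belongs to $\mathcal C_2(r)$.

The two subspaces $\{(y,\pm y):y\in\mathbb C^2\}$ are invariant under $M_J$ and $B$. On them $U+L-tB$ acts as
$$\begin{bmatrix}\pm\beta&\alpha\\ \lambda\alpha&\mp\beta\end{bmatrix}.$$
By (2.3), the characteristic polynomial of $M_2(\omega)$ on each subspace is
$$(\lambda+\omega-1)^2-\omega^2(\alpha^2\lambda+\beta^2)=(\lambda+\varrho)^2. \tag{5.2}$$
This settles $p=2$. For larger $p$, take the direct sum of $p-1$ copies of (5.1), and assign the two halves of the $k$-th copy to $R_k$ and $R_{k+1}$. ∎

For any $\omega>1$, the choice $\varrho=0$ in (5.1) gives a positive definite matrix with $M_2(\omega)^2=0$. For instance, $\alpha=\beta=2/3$ works for $\omega=3$.

The left side of (5.2) has the form of the eigenvalue polynomial of Hadjidimos's two-parameter AOR method [7]. That method can have spectral radius zero when all Jacobi eigenvalues have the same modulus. In (5.1) the partition plays the role of the second parameter.

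COROLLARY 5.1. *For $0<\omega\le2$, the values of $\rho(M_p(\omega))$ on $\mathcal C_p(r)$ are exactly the points of $[\underline\rho(\omega),\overline\rho_p(\omega)]$.*

*Proof.* In each of the two extremal examples, replace $M_J$ by $\tau M_J$ with $0\le\tau\le1$. The examples stay in the class. Their spectral radii are continuous in $\tau$, and both equal $|1-\omega|$ at $\tau=0$. ∎

## 6. Contiguous partitions.

Let $t_\pm^\infty$ and $\overline\rho_\infty$ be defined as in Section 4, with $\kappa=1$. Since $t_+$ increases with $\kappa$ and $t_-t_+$ does not depend on $\kappa$, we have $\overline\rho_p\le\overline\rho_\infty$ for all $p$. We now show that this bound, which is uniform in $p$, cannot be improved by requiring the partition to be contiguous.

LEMMA 6.1. *Let $t_-^\infty<t<t_+^\infty$ and $t\ne\omega$. Then, for some $p$, the number $1-t$ is an eigenvalue of $M_p(\omega)$ for a member of $\mathcal C_p(r)$ with a contiguous partition.*

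*Proof.* The hypotheses give $t>0$ and $0<x^2<r^2(1+t)$. Choose $\alpha\in(0,1)$ so close to $1$ that $\sigma=|x|/\sqrt{1+\alpha t}$ is less than $r$. Then choose $\tau\in(0,1)$ with
$$\tau\sigma+|x|\sqrt{1-\tau}<r. \tag{6.1}$$

Let $S$ be the $m\times m$ matrix with ones on the first superdiagonal and zeros elsewhere, and put
$$\Phi=(S-\alpha I)(I-\alpha S)^{-1}.$$
This matrix is upper triangular with diagonal $-\alpha I$. It satisfies $\|\Phi\|\le1$, because
$$\|(I-\alpha S)y\|^2-\|(S-\alpha I)y\|^2=(1-\alpha^2)(\|y\|^2-\|Sy\|^2)\ge0 .$$
Let $v=m^{-1/2}(1,\dots,1)^T$ and $u=(\sigma/x)v$. We have
$$\Phi-I=(1+\alpha)(I-\alpha S)^{-1}(S-I),$$
where the two factors commute, and $\|(S-I)v\|=\|(S^T-I)v\|=m^{-1/2}$. Hence $\Phi v=v+o(1)$ and $\Phi^Tv=v+o(1)$ in norm as $m\to\infty$.

Put $H=\tau\sigma\Phi$, with diagonal $H_0=-\tau\sigma\alpha I$. The residuals of $(u,v)$ in (2.5), with $H$ in place of $F$, are
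$$f=xu-Hv=(1-\tau)xu+o(1),\qquad g=xv-(H-tH_0)^Tu=(1-\tau)xv+o(1).$$
We absorb them by adding one red and one black unknown. For large $m$ the numbers
$$u_0=(g^Tv/x)^{1/2},\qquad v_{m+1}=(f^Tu/x)^{1/2}$$
are real and positive. Set
$$F=\begin{bmatrix}g^T/u_0&0\\ H&f/v_{m+1}\end{bmatrix},\qquad F_0=\begin{bmatrix}0&0\\H_0&0\end{bmatrix}.$$
The rows correspond to red unknowns $0,\dots,m$, and the columns to black unknowns $1,\dots,m+1$. Substitution shows that the red vector $(u_0,u)$ and the black vector $(v,v_{m+1})$ solve (2.5) exactly.

Both $\|g/u_0\|$ and $\|f/v_{m+1}\|$ tend to $|x|\sqrt{1-\tau}$, and $\|F\|$ is at most $\|H\|$ plus the larger of the two. By (6.1), $\|F\|<r$ for large $m$.

Finally, number and group the unknowns as
$$\{\text{red }0\},\ \{\text{red }1,\text{black }1\},\ \dots,\ \{\text{red }m,\text{black }m\},\ \{\text{black }m+1\}.$$
Red $i$ is coupled to black $j$ only if $i\le j$, so each red unknown still precedes all its neighbors. The new ordering is therefore consistent, and it changes $L$, $U$ and $B$ only by the same permutation. The partition is contiguous and gives the stated $F_0$. ∎

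THEOREM 6.1 (SHARPNESS FOR CONTIGUOUS PARTITIONS). *For every $\varepsilon>0$ there are an integer $p$ and a member of $\mathcal C_p(r)$ with a contiguous partition such that*
$$\rho(M_p(\omega))>\overline\rho_\infty(\omega)-\varepsilon\qquad\text{for all }0<\omega\le2.$$

*Proof.* For each $\omega_0\in(0,2]$, Lemma 6.1 with $t$ near $t_-^\infty$ or $t_+^\infty$ gives an example that satisfies the inequality at $\omega_0$. At $\omega_0=0$ any contiguous example does, since the spectral radius and $\overline\rho_\infty$ both equal $1$ there. By continuity, each example works in a neighborhood of its $\omega_0$. Cover $[0,2]$ by finitely many such neighborhoods, and take the direct sum of the corresponding examples, keeping all groups separate. ∎

In particular, JGS converges for all consistently ordered positive definite matrices with $\rho(M_J)\le r$ and all contiguous partitions if and only if $r\le1/\sqrt3$.

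## 7. Polynomial acceleration of JSOR.

After $k$ steps of a semi-iterative method based on JSOR, the error has been multiplied by $q(I-M_p(\omega))$ for some $q$ in
$$\Pi_k=\{q:\ \deg q\le k,\ q(0)=1\}.$$
Fix $p\ge2$ and $0<\omega<2$. Define
$$\theta=\arcsin\frac{\omega(p-1)}{2p-\omega}\in\Big(0,\frac\pi2\Big),\qquad \gamma(\varphi)=\frac\pi{2(\pi-\varphi)},\qquad \gamma=\gamma(\theta).$$

Let $\Sigma$ be the set of all $t=1-\lambda$, where $\lambda$ runs over the JSOR eigenvalues of all members of $\mathcal C_p(r)$. We shall show that $\Sigma$ has a corner of half-angle $\theta$ near the origin. The passage from a corner to a convergence exponent is classical potential theory [5, 6]; see also [4] for recent complexity bounds for spectra in sectors.

For $0<\alpha<\beta$ and $0<\varphi<\pi/2$, write
$$T(\varphi;\alpha,\beta)=\{t:\ |\arg t|\le\varphi,\ \alpha\le|t|\le\beta\}.$$

LEMMA 7.1. *Let $0<\theta_1<\theta<\theta_2<\pi/2$. There are positive constants $c_1,c_2$ and $\delta\le1$, independent of $r$, such that for $r$ near $1$*
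$$T(\theta_1;c_1(1-r^2),\delta)\ \subset\ \Sigma\cap\{|t|\le\delta\}\ \subset\ T(\theta_2;c_2(1-r^2),\delta).$$

*Proof.* By Theorem 3.1, $0\notin\Sigma$. Dividing (3.1) by $|t|$, we see that $t\in\Sigma$ if and only if
$$\left|\frac{1-\mu^2}t-c_0-\frac{1-\mu^2}p+\frac t{\omega^2}\right|\le\Big(1-\frac1p\Big)\mu r\quad\text{for some }\mu\in[0,r], \tag{7.1}$$
where $c_0=2/\omega-1/p$. Note that $c_0\sin\theta=1-1/p$.

Put $d=c_0\cos\theta$ and $c_1=1/d$. For $|\varphi|\le\theta_1$,
$$|de^{i\varphi}-c_0|^2=d^2-2dc_0\cos\varphi+c_0^2<c_0^2-d^2=(1-1/p)^2.$$
So there is $\eta>0$ with $|de^{i\varphi}-c_0|\le1-1/p-\eta$ for all such $\varphi$. Take $\delta<1/d$. For $t$ in the first sector choose $\mu^2=1-d|t|$, which lies in $(0,r^2]$. The left side of (7.1) is then at most $1-1/p-\eta+d\delta+\delta/\omega^2$. The right side is at least $(1-1/p)\mu^2\ge1-1/p-d\delta$. Thus (7.1) holds if $\delta$ is small, which proves the first inclusion.

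Conversely, let $t\in\Sigma$ with $|t|\le\delta\le1$. Then (7.1) gives $1-\mu^2\le C|t|$ with $C=(1+1/\omega)^2$. Hence $|t|\ge(1-r^2)/C$, and we take $c_2=1/C$. Moreover, for small $\delta$,
$$\left|\frac{1-\mu^2}t-c_0\right|\le c_0\sin\theta+C\delta+\frac\delta{\omega^2}\le c_0\sin\theta_2.$$
Since $1-\mu^2>0$, this implies $|\arg t|\le\theta_2$. ∎

THEOREM 7.1 (THE SHARP ACCELERATION EXPONENT). *Fix $p\ge2$, $0<\omega<2$ and $\varepsilon>0$. The following hold for all $r$ sufficiently close to $1$.*

*(a) For every $k\ge1$ there is a member of $\mathcal C_p(r)$ such that*
$$\rho\big(q(I-M_p(\omega))\big)\ge\exp\big(-k(1-r)^{\gamma-\varepsilon}\big)\qquad\text{for all }q\in\Pi_k .$$

*(b) There are polynomials $q_k\in\Pi_k$ such that*
$$\limsup_{k\to\infty}\ \sup_{\mathcal C_p(r)}\rho\big(q_k(I-M_p(\omega))\big)^{1/k}\le\exp\big(-(1-r)^{\gamma+\varepsilon}\big).$$

*Proof.* We compare $\Sigma$ with the closed lens
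$$\Lambda(\varphi;\alpha,\beta)=\Big\{t:\ \Big|\arg\frac{t-\alpha}{\beta-t}\Big|\le\varphi\Big\}\cup\{\alpha,\beta\}.$$
It lies in the disc with diameter $[\alpha,\beta]$ and in the sector $|\arg(t-\alpha)|\le\varphi$. Also, for $K>1$ and $t\in T(\varphi;\alpha,\beta)$, each of $1-\alpha/(Kt)$ and $1-t/(K\beta)$ has argument at most $\arcsin(1/K)$ in modulus. Therefore
$$\Lambda(\varphi;\alpha,\beta)\subset T(\varphi;\alpha,\beta)\subset\Lambda\big(\varphi+2\arcsin(1/K);\ \alpha/K,\ K\beta\big), \tag{7.2}$$
provided the last angle is less than $\pi/2$.

The function $h(t)=\big((t-\alpha)/(t-\beta)\big)^{\gamma(\varphi)}$ maps the exterior of $\Lambda=\Lambda(\varphi;\alpha,\beta)$ conformally onto the right half-plane, with $h(\infty)=1$. So the Green function of the exterior with pole at infinity is $g=\log|(1+h)/(1-h)|$, and
$$g(0)\sim2(\alpha/\beta)^{\gamma(\varphi)}\qquad\text{as }\alpha/\beta\to0. \tag{7.3}$$
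We use the Bernstein–Walsh inequality and its asymptotic sharpness [5, 11]:
$$\min_{q\in\Pi_k}\max_\Lambda|q|\ge e^{-kg(0)},\qquad \lim_{k\to\infty}\Big(\min_{q\in\Pi_k}\max_\Lambda|q|\Big)^{1/k}=e^{-g(0)}. \tag{7.4}$$

(a) Choose $\theta_1<\theta$ with $\gamma(\theta_1)>\gamma-\varepsilon$. By Lemma 7.1 and (7.2), $\Sigma$ contains $\Lambda=\Lambda(\theta_1;c_1(1-r^2),\delta)$. By (7.3), $g(0)<(1-r)^{\gamma-\varepsilon}$ for $r$ near $1$.

For fixed $k$, the polynomials of degree at most $k$ with $\max_\Lambda|q|=1$ are equicontinuous on $\Lambda$. Hence, for any $\tau<1$, there is a finite set $\Lambda_0\subset\Lambda$ with
$$\max_{\Lambda_0}|q|\ge\tau\max_\Lambda|q|\ge\tau e^{-kg(0)}\qquad\text{for all }q\in\Pi_k.$$
Each point of $\Lambda_0$ is an eigenvalue of $I-M_p(\omega)$ for some member of $\mathcal C_p(r)$. The direct sum of these members, with $\tau$ close enough to $1$, proves (a).

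(b) Choose $\theta<\theta_2<\theta_3<\pi/2$ with $\gamma(\theta_3)<\gamma+\varepsilon$. By Lemma 7.1 and (7.2), for some fixed $K>1$ the set $\Sigma\cap\{|t|\le\delta\}$ lies in
$$\Lambda=\Lambda(\theta_3;\ c_2(1-r^2)/K,\ K\delta).$$
Let $f_k\in\Pi_k$ minimize $\max_\Lambda|f_k|$. Then $|f_k|\le1$ on $\Lambda$. For $r$ near $1$, $\Lambda$ contains the fixed segment $[\delta,K\delta]$. The Chebyshev growth bound for polynomials bounded on a segment gives $|f_k(t)|\le C_1^k$ for $|t|\le8$, with $C_1$ independent of $r$.

By Theorem 4.1 and $t_+\le2\omega+\omega^2\le8$, the set $\Sigma$ lies in the disc with diameter $[0,8]$. On this disc $|1-t/8|^2\le1-|t|^2/64$. Fix an integer $m$ with $C_1(1-\delta^2/64)^{m/2}\le1/2$. The polynomial $f_k(t)(1-t/8)^{mk}$ belongs to $\Pi_{(m+1)k}$. On $\Sigma$, its modulus is at most $\max_\Lambda|f_k|$ where $|t|\le\delta$, and at most $2^{-k}$ elsewhere.

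Use this polynomial as $q_j$ for $(m+1)k\le j<(m+1)(k+1)$. By (7.4), the upper limit in (b) is at most
$$\exp\Big(-\frac{\min\{g(0),\log2\}}{m+1}\Big).$$
By (7.3), $g(0)$ is of exact order $(1-r)^{\gamma(\theta_3)}$, and (b) follows. ∎

Since $\theta>0$, we always have $\gamma>1/2$. For JGS, $\sin\theta=(p-1)/(2p-1)$. This gives $\gamma\approx0.561$ for $p=2$, and $\gamma\to3/5$ as $p\to\infty$. Part (a) applies even when the polynomial is chosen with full knowledge of the matrix and the partition. The theorem concerns the one-directional sweep (2.1), and it makes no assertion about symmetrized sweeps.

## 8. Conclusions.

For consistently ordered positive definite matrices and arbitrary partitions into $p\ge2$ groups, relation (1.2) is the exact counterpart of Young's relation. For $0<\omega\le2$, the resulting bounds $\underline\rho(\omega)\le\rho(M_p(\omega))\le\overline\rho_p(\omega)$ cannot be improved in terms of $r$, $p$ and $\omega$.

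They show that the behavior of JSOR does not lie between that of SOR and damped Jacobi. With three processors, JSOR can be slower than Jacobi for every $\omega>0$. With two, it can terminate for a parameter at which both extreme methods diverge. For $0<\omega<2$, polynomial acceleration does not restore the square-root rate in the worst case.

These are statements about a whole class, and a particular discretization may behave much better, as the model problem in [9] does. For $p\ge3$ the matrix $A_*$ has off-diagonal entries of both signs; by [9, Theorem 3.1], JGS is never slower than Jacobi on an M-matrix. We have not determined the sharp bounds for M-matrices with $\omega>1$, or the worst case over contiguous partitions with a fixed $p\ge3$.
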